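\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\allowdisplaybreaks

\newtheorem{theorem}{\underline{Theorem}}[section]
\newtheorem{lemma}{\underline{Lemma}}[section]
\newtheorem{corollary}{\underline{Corollary}}[section]
\newtheorem{remark}{\underline{Remark}}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\n}{\mathbf{n}}

\begin{document}

\title{One Round as One Step: A Short Convergence Proof for Over-the-Air Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In over-the-air federated learning (FL), each device takes several local stochastic gradient steps, and a noisy multiple-access channel averages the results. Lin, Liu, and Zhang based their coexisting federated learning and information transfer (CFLIT) framework on a convergence theorem for this procedure. In this paper, we give a short, self-contained proof of that theorem. We treat the local steps of a single device as one cycle of an incremental subgradient method. Two applications of strong convexity show that the $l$-th local step contributes an error proportional to $2l-1$. Since these odd numbers add up to $\tau^2$, a round of $\tau$ steps behaves like one step that is $\tau$ times as long, and a telescoping sum finishes the proof. The argument needs no smoothness, no measure of data heterogeneity, and no separate lemma on the drift of the local models. With the same learning rates and averaging weights, it gives a bound that is at most one quarter of the original. We also clarify the channel term of the original bound, which is infinite under Rayleigh fading.
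\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ederated} learning (FL) trains a common model on data that remain at the devices \cite{mcmahan}. Two techniques reduce its communication cost in a wireless network. The devices can take $\tau$ steps of stochastic gradient descent (SGD) between uploads, and they can upload simultaneously, so that the channel itself adds up their updates. The first technique lets the local models drift apart, and the second adds noise to their average. Lin, Liu, and Zhang \cite[Theorem 3.1]{cflit} bounded the combined effect for strongly convex losses. This is the main theorem behind their coexisting federated learning and information transfer (CFLIT) design, where it determines how much spectrum is reserved for learning.

Existing proofs of such bounds mostly follow one of two routes. The first tracks a virtual average of the local models and controls how far each device strays from it. It was used by Stich \cite{stich} for identical data, by Li \emph{et al.} \cite{li} for heterogeneous data, and by Sery \emph{et al.} \cite{sery} for over-the-air aggregation. The second expands the update of a whole round around the current global model. The proof in \cite{cflit} is of this kind. The shortest version of this route that we know rests on the perturbed strong convexity lemma of Karimireddy \emph{et al.} \cite{scaffold}. Both routes average over the devices first. They then use smoothness, a mean-square bound on the drift, and a small learning rate to account for gradients evaluated away from the point being tracked.

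An older argument turns out to fit the problem better. Nedi\'c and Bertsekas \cite[Lemma 2.1]{nedic} showed that one cycle of the incremental subgradient method satisfies the same distance inequality as one ordinary subgradient step. Ram, Nedi\'c, and Veeravalli \cite[Lemma 3.1]{ram} extended this to stochastic errors. These two lemmas are the closest antecedents of our proof. From them we take the idea of comparing each inner iterate with the start of the cycle by convexity, so that the errors add up to a perfect square. They assume uniformly bounded subgradients, as does the recent treatment of nonsmooth federated optimization in \cite[Appendix D]{wang}. No strongly convex loss on $\mathbb{R}^d$ has this property, and the two lemmas contain no contraction factor, so we prove the inequality that we need directly.

In this paper, we run the cycle argument on each device separately and average only at the end of the round. This has two benefits.
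\begin{itemize}
\item \emph{A shorter proof:} One chain of three inequalities and two telescoping sums replace Appendices C and F of \cite{cflit}, including the sequence lemma imported there from \cite{stich}. The whole convergence argument is Appendix \ref{app:main}, and it invokes no result from the literature.
\item \emph{A stronger statement:} The smoothness assumption and the heterogeneity term disappear, the factor $\frac{2\tau^2+1}{3\tau}$ becomes $1$, and the remaining constants shrink by a factor of four.
\end{itemize}

Section II recalls the model and the bound to be proved. Section III states the results and compares the proof with earlier ones, and Section IV concludes. Appendices \ref{app:noise} and \ref{app:main} contain the proofs. Appendix \ref{app:example} gives an example about the channel term and is not used in them.

\emph{Notations}: Vectors are written in boldface, and $x[i]$ is entry $i$ of $\mathbf{x}$. The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The expectation $\E$ is over all sources of randomness.

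\section{System Model and Problem Formulation}

\subsection{Over-the-Air FL Model}
We use the learning model of \cite{cflit}. There are $K$ devices with differentiable empirical losses $F_k:\mathbb{R}^d\to\mathbb{R}$ and weights $\rho_k>0$ that sum to one. The global loss $F=\sum_k\rho_kF_k$ has minimizer $\w^*$ and minimum $F^*$. In round $t\ge0$, device $k$ starts from the global model $\w_t$ and computes
\begin{equation}\label{local}
\w_{k,t}^{1}=\w_t,\qquad \w_{k,t}^{l+1}=\w_{k,t}^{l}-\lambda_t\g_{k,t}^{l},\quad 1\le l\le\tau.
\end{equation}
Here $\g_{k,t}^l$ is the gradient on a fresh, uniformly drawn mini-batch. Its conditional mean given the past is therefore $\nabla F_k(\w_{k,t}^l)$.

The changes $\bm{\Delta}_{k,t}=\w_{k,t}^{\tau+1}-\w_t$ are uploaded entry by entry. Let $\overline{\Delta}_{k,t}$ and $\nu_{k,t}^2$ be the empirical mean and variance of the $d$ entries of $\bm{\Delta}_{k,t}$. The access point knows both. For entry $i$, device $k$ sends the symbol $(\Delta_{k,t}[i]-\overline{\Delta}_{k,t})/\nu_{k,t}$, scaled by $p_{k,t}[i]$, through a channel with coefficient $h_{k,t}[i]$. It stays silent if $\nu_{k,t}=0$. With power limit $P_1$, the transceiver of \cite{cflit} is
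\begin{equation}\label{transceiver}
p_{k,t}[i]=\frac{\rho_k\nu_{k,t}}{c_t[i]\,h_{k,t}[i]},\qquad
c_t[i]=\frac{1}{\sqrt{P_1}}\max_k\frac{\rho_k\nu_{k,t}}{|h_{k,t}[i]|}.
\end{equation}
The access point receives the sum of the faded signals plus fresh independent noise $z_t[i]\sim\mathcal{CN}(0,\sigma^2)$. It multiplies this by $c_t[i]$, restores the mean $\sum_k\rho_k\overline{\Delta}_{k,t}$, and adds the result to $w_t[i]$. The fading cancels, which leaves\footnote{We take the real part so that the model stays in $\mathbb{R}^d$, a step left implicit in \cite{cflit}. Our upper bounds do not use the resulting halving of the noise variance.}
\begin{equation}\label{global}
\w_{t+1}=\sum_{k=1}^K\rho_k\w_{k,t}^{\tau+1}+\n_t,\qquad n_t[i]=c_t[i]\operatorname{Re}z_t[i].
\end{equation}
In particular, $\n_t$ is centered given the local models and the channels.

For every $t$ and $i$, the vector $(h_{k,t}[i])_{k}$ is independent of the local changes of round $t$ and is distributed as a fixed random vector $(h_k)_k$ with nonzero entries. In \cite{cflit}, the $h_k$ are independent $\mathcal{CN}(0,1)$ variables, i.e., the fading is Rayleigh. We allow any distribution.

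\subsection{Problem Formulation}
Let $\mu$, $L$, and $G$ be the constants in Assumptions 1--3 below. For a parameter $\gamma$, the learning rates and the output after $T\ge1$ rounds are
\begin{equation}\label{schedule}
\lambda_t=\frac{8}{\mu\tau(\gamma+t)},\qquad
\hat{\w}_T=\frac{1}{S_T}\sum_{t=0}^{T-1}(\gamma+t)^2\w_t,\qquad
S_T=\sum_{t=0}^{T-1}(\gamma+t)^2.
\end{equation}
Define the data heterogeneity and the channel constant by
\begin{equation}
\Gamma\triangleq F^*-\sum_{k=1}^K\rho_k\min_{\w}F_k(\w)\ge0,\qquad
H\triangleq\E\left[\max_k\frac{\rho_k^2}{|h_k|^2}\right].
\end{equation}
Our goal is \cite[Theorem 3.1]{cflit}, which states that Assumptions 1--3 and $\gamma\ge16L/\mu$ imply
\begin{equation}\label{target}
\E[F(\hat{\w}_T)-F^*]\le\frac{8T(T+2\gamma)}{\mu S_T}
\left(\frac{2\tau^2+1}{3\tau}G^2+\frac{4L\Gamma}{\tau}+\frac{G^2\sigma^2H}{P_1}\right)
+\frac{\mu\gamma^3}{4S_T}\E\|\w_0-\w^*\|^2.
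\end{equation}

\section{Convergence Analysis}
We first list the assumptions and bound the aggregation error. We then state a convergence theorem for an arbitrary level of that error and read off \eqref{target}.

\subsection{Assumptions and Preliminaries}
The following are the three hypotheses of \cite{cflit}. The second serves here only to define the constant $L$ in \eqref{target}.

\textbf{Assumption 1:} \emph{There is $\mu>0$ such that, for all $k$, $\mathbf{x}$, and $\mathbf{y}$,}
\begin{equation}\label{sc}
F_k(\mathbf{y})\ge F_k(\mathbf{x})+\langle\nabla F_k(\mathbf{x}),\mathbf{y}-\mathbf{x}\rangle+\frac{\mu}{2}\|\mathbf{y}-\mathbf{x}\|^2.
\end{equation}

\textbf{Assumption 2:} \emph{The reverse of \eqref{sc} holds with $L$ in place of $\mu$. In particular, $L\ge\mu$.}

\textbf{Assumption 3:} \emph{$\E\|\g_{k,t}^l\|^2\le G^2$ for all $k$, $t$, and $l$.}

The channel enters the analysis through a single number.

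\emph{\textbf{Definition 1} (Noise level).} A number $V\in[0,\infty]$ is a \emph{noise level} if $\E\|\n_t\|^2\le\lambda_t^2\tau^2V$ for all $t$.

\begin{lemma}\label{lem:noise}
Let Assumption 3 hold, and put $\bar G^2\triangleq\sup_{t,l}\E[\max_k\|\g_{k,t}^l\|^2]$, so that $\bar G^2\le KG^2$.
\begin{enumerate}
\item For every fading distribution, $\bar G^2\sigma^2H/P_1$ is a noise level.
\item For Rayleigh fading, $H=\infty$, and $G^2\sigma^2H/P_1$ is a noise level.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The calculation is in Appendix \ref{app:noise}.
\end{IEEEproof}

\subsection{Convergence Result}

\begin{theorem}\label{thm:main}
Let Assumptions 1 and 3 hold, let $V$ be a noise level, and use \eqref{schedule} with any $\gamma\ge1$. Then, for all integers $\tau,T\ge1$,
\begin{equation}\label{main}
\E[F(\hat{\w}_T)-F^*]\le\frac{2T(T+2\gamma-1)}{\mu S_T}\left(G^2+V\right)
+\frac{\mu(\gamma-1)^3}{16S_T}\E\|\w_0-\w^*\|^2.
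\end{equation}
\end{theorem}
\begin{IEEEproof}
The argument is given in Appendix \ref{app:main}.
\end{IEEEproof}

The theorem of \cite{cflit} follows by comparing terms.

\begin{corollary}\label{cor:cflit}
Let Assumptions 1--3 hold, and let $\gamma\ge16L/\mu$. Whenever $G^2\sigma^2H/P_1$ is a noise level, \eqref{target} holds, even with its right-hand side divided by four. This covers the model of \cite{cflit} with no further hypothesis. It also covers every other fading distribution if $\bar G\le G$.
\end{corollary}
\begin{IEEEproof}
Since $\gamma\ge16$, Theorem \ref{thm:main} applies with $V=G^2\sigma^2H/P_1$. The first claim follows from $\Gamma\ge0$ and
\[
\frac{2\tau^2+1}{3\tau}-1=\frac{(2\tau-1)(\tau-1)}{3\tau}\ge0.
\]
The two stated cases come from Lemma \ref{lem:noise}.
\end{IEEEproof}

\begin{remark}\label{rem:channel}
Under exact Rayleigh fading with $\sigma,G>0$, the right-hand side of \eqref{target} is infinite. This divergence of channel inversion is known \cite[Corollary 2]{liu}. The substance of the proof in \cite{cflit} is thus the passage from a finite noise level to a convergence rate, and Theorem \ref{thm:main} establishes that passage for every noise level. If $H<\infty$, for instance when the channel gains are bounded away from zero, Lemma \ref{lem:noise} and Theorem \ref{thm:main} give a finite $O(1/T)$ bound from Assumptions 1 and 3 alone.

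In this extension, $\bar G$ cannot in general be replaced by $G$. The derivation in \cite[Appendix B]{cflit} obtains $G$ by inserting a bound on each $\E[\nu_{k,t}^2]$ inside a maximum over $k$, which Assumption 3 does not justify. The step is harmless when $H=\infty$. For a channel with finite $H$, however, Appendix \ref{app:example} shows that \eqref{target} itself can fail under Assumptions 1--3 alone.
\end{remark}

\begin{remark}
For fixed $G$ and $V$, the bound \eqref{main} does not depend on $\tau$. Hence the number of local steps recommended in \cite[Section III-C]{cflit} minimizes a dependence on $\tau$ that can be removed from the bound. The actual training error may still depend on $\tau$, as it does in the experiments reported there.
\end{remark}

\subsection{Comparison with Earlier Proofs}
Most of the work in \cite{cflit} goes into a recursion for $\E\|\w_t-\w^*\|^2$. Its derivation splits two inner products by the arithmetic--geometric mean inequality. It then uses smoothness twice to turn squared gradients into gaps from the local minima. These gaps are regrouped around $F^*$, which produces $\Gamma$, and the signs of the resulting coefficients are checked using $\lambda_t\le1/(2L\tau)$. Finally, the mean-square drift is bounded and summed. Our derivation of the recursion contains none of these steps. It also has no counterpart to the virtual sequence or the variance and deviation lemmas of \cite{stich,li,sery}.

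One could instead shorten the proof in \cite{cflit} with the inequality of \cite{scaffold}, which under Assumptions 1 and 2 reads
\[
\langle\nabla F_k(\mathbf{x}),\w_t-\w^*\rangle\ge F_k(\w_t)-F_k(\w^*)+\frac{\mu}{4}\|\w_t-\w^*\|^2-L\|\mathbf{x}-\w_t\|^2.
\]
That also avoids $\Gamma$. It still needs smoothness, the mean-square drift bound, a separate bound on the second moment of the aggregated update, and a restriction on the learning rate to absorb $L$.

Our inequality \eqref{key} is equally quick to prove and needs none of these four additions. It pairs the gradient at $\mathbf{x}$ with $\mathbf{x}-\w^*$, which is the pairing that arises when one follows a single device. Its remainder is then linear in the earlier stochastic gradients, and Assumption 3 bounds it term by term. The merging of two squared distances into the term with coefficient $\mu/4$ is borrowed from \cite{scaffold,cflit}. The final telescoping with cubic factors is the device behind \cite[Lemma 3.4]{stich}, which we carry out directly.

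\section{Conclusions}
We proved the CFLIT convergence theorem by following each device through one round and averaging afterwards. The proof uses only strong convexity, unbiased gradients with bounded second moments, and centered aggregation noise, and it improves the bound. It does not capture the variance reduction that comes from averaging many devices. That effect is also absent from \eqref{target}, and the analyses in \cite{stich,scaffold} obtain it with the help of smoothness. A finite guarantee in expectation under exact Rayleigh fading calls for a different transceiver, such as one that skips deep fades.

\appendices

\section{Proof of Lemma \ref{lem:noise}}\label{app:noise}
A variance is at most the corresponding second moment. Together with \eqref{local} and the Cauchy--Schwarz inequality, this gives, as in \cite{cflit},
\[
d\,\nu_{k,t}^2\le\|\bm{\Delta}_{k,t}\|^2\le\lambda_t^2\tau\sum_{l=1}^{\tau}\|\g_{k,t}^l\|^2.
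\]
We take the maximum over $k$ and then the expectation. By \eqref{transceiver}, \eqref{global}, and independence,
\[
\E\|\n_t\|^2\le\sigma^2\sum_{i=1}^d\E\big[c_t[i]^2\big]
\le\frac{\sigma^2H}{P_1}\,\E\Big[d\max_k\nu_{k,t}^2\Big]
\le\lambda_t^2\tau^2\,\frac{\bar G^2\sigma^2H}{P_1}.
\]
Under Rayleigh fading, $H\ge\rho_1^2\int_0^\infty x^{-1}e^{-x}\,dx=\infty$. Thus $G^2\sigma^2H/P_1$ is infinite unless $G\sigma=0$, and in that case $\n_t=\mathbf{0}$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
We may assume that $V<\infty$. Put $a_t=\E\|\w_t-\w^*\|^2$ and $\delta_t=\E[F(\w_t)-F^*]$. Since $\nabla F_k(\w_t)$ is the conditional mean of $\g_{k,t}^1$, Jensen's inequality gives\footnote{This also makes every expectation below finite. By \eqref{sc}, $\mu\|\w_t-\w^*\|\le\|\nabla F_k(\w_t)-\nabla F_k(\w^*)\|$, so $\w_t$ is square integrable, and by \eqref{local} so are the local models. Moreover, $F_k(\w_t)-F_k(\w^*)$ lies between the integrable quantities $\langle\nabla F_k(\w^*),\w_t-\w^*\rangle$ and $\langle\nabla F_k(\w_t),\w_t-\w^*\rangle$.}
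\begin{equation}\label{jensen}
\E\|\nabla F_k(\w_t)\|^2\le G^2.
\end{equation}

\emph{One local step.} Fix $k$ and $t$, and write $\w^l=\w_{k,t}^l$ and $\g^l=\g_{k,t}^l$. Then
\begin{align}
\langle\nabla F_k(\w^l),\w^l-\w^*\rangle
&\overset{(a)}{\ge}F_k(\w^l)-F_k(\w^*)+\frac{\mu}{2}\|\w^l-\w^*\|^2\nonumber\\
&\overset{(b)}{\ge}F_k(\w_t)-F_k(\w^*)+\frac{\mu}{2}\left(\|\w_t-\w^l\|^2+\|\w^l-\w^*\|^2\right)
+\langle\nabla F_k(\w_t),\w^l-\w_t\rangle\nonumber\\
&\overset{(c)}{\ge}F_k(\w_t)-F_k(\w^*)+\frac{\mu}{4}\|\w_t-\w^*\|^2
-\lambda_t\sum_{j=1}^{l-1}\langle\nabla F_k(\w_t),\g^j\rangle.\label{key}
\end{align}
Steps $(a)$ and $(b)$ are \eqref{sc} with $(\mathbf{x},\mathbf{y})=(\w^l,\w^*)$ and $(\w_t,\w^l)$, respectively. Step $(c)$ uses $\|\mathbf{x}\|^2+\|\mathbf{y}\|^2\ge\frac12\|\mathbf{x}+\mathbf{y}\|^2$ and \eqref{local}. Each of the $l-1$ inner products in the last sum has expectation at most $G^2$, by the Cauchy--Schwarz inequality, \eqref{jensen}, and Assumption 3. Let $Q_k=\E[F_k(\w_t)-F_k(\w^*)]+\frac{\mu}{4}a_t$, which does not depend on $l$. Since $\g^l$ is conditionally unbiased,
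\begin{align}
\E\|\w^{l+1}-\w^*\|^2
&=\E\|\w^l-\w^*\|^2-2\lambda_t\E\langle\nabla F_k(\w^l),\w^l-\w^*\rangle+\lambda_t^2\E\|\g^l\|^2\nonumber\\
&\le\E\|\w^l-\w^*\|^2-2\lambda_tQ_k+(2l-1)\lambda_t^2G^2.\label{step}
\end{align}

\emph{One round.} Summing \eqref{step} over $l$, with $1+3+\dots+(2\tau-1)=\tau^2$, gives
\[
\E\|\w_{k,t}^{\tau+1}-\w^*\|^2\le a_t-2\lambda_t\tau Q_k+\lambda_t^2\tau^2G^2.
\]
In \eqref{global}, the noise is centered given the local models, so it contributes no cross term. By the convexity of $\|\cdot\|^2$ and the identity $\sum_k\rho_kQ_k=\delta_t+\frac{\mu}{4}a_t$,
\begin{equation}\label{round}
a_{t+1}\le\sum_{k=1}^K\rho_k\E\|\w_{k,t}^{\tau+1}-\w^*\|^2+\E\|\n_t\|^2
\le\Big(1-\frac{\mu\lambda_t\tau}{2}\Big)a_t-2\lambda_t\tau\delta_t+\lambda_t^2\tau^2(G^2+V).
\end{equation}

\emph{All rounds.} Let $s=\gamma+t\ge1$, so that $\lambda_t\tau=8/(\mu s)$. We multiply \eqref{round} by $\mu s^3/16$ and use $s^3-4s^2\le(s-1)^3$, which holds because $s^2+3s-1\ge0$. This yields
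\[
s^2\delta_t\le\frac{\mu}{16}\left[(s-1)^3a_t-s^3a_{t+1}\right]+\frac{4s}{\mu}(G^2+V).
\]
The bracket telescopes over $t=0,\dots,T-1$, and $\sum_{t=0}^{T-1}(\gamma+t)=T(T+2\gamma-1)/2$. As $F$ is convex,
\[
S_T\,\E[F(\hat{\w}_T)-F^*]\le\sum_{t=0}^{T-1}(\gamma+t)^2\delta_t
\le\frac{\mu(\gamma-1)^3}{16}a_0+\frac{2T(T+2\gamma-1)}{\mu}(G^2+V),
\]
which is \eqref{main}. \hfill$\blacksquare$

\section{The Example in Remark \ref{rem:channel}}\label{app:example}
We show that \eqref{target} can fail under Assumptions 1--3 if Rayleigh fading is replaced by $h_k=1$. Take
\[
K=1000,\quad d=2,\quad \tau=1,\quad \rho_k=1/K,\quad \sigma^2/P_1=2K^2,\quad \gamma=8(K+2),\quad \w_0=\mathbf{0}.
\]
Every device holds $2K$ scalar samples, namely $\sqrt K$, $-\sqrt K$, and $2K-2$ zeros. The loss of a sample $u$ is $\frac12\|\w-u\mathbf{v}\|^2$, where $\mathbf{v}=(1,-1)^T/\sqrt2$. In round $t$, the devices independently draw one sample $u_{k,t}$ each. Then $F_k(\w)=\frac12\|\w\|^2+\frac12$, so $\mu=L=1$, $\Gamma=0$, $\w^*=\mathbf{0}$, $H=K^{-2}$, and $\lambda_t\le1/(K+2)$.

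Here $2\nu_{k,t}^2=\lambda_t^2(\langle\w_t,\mathbf{v}\rangle-u_{k,t})^2$. Hence \eqref{global} becomes $\w_{t+1}=(1-\lambda_t)\w_t+\lambda_t\bm{\zeta}_t$, where the vectors $\bm{\zeta}_t=\frac1K\sum_ku_{k,t}\mathbf{v}+\n_t/\lambda_t$ are martingale differences with
\[
\E\|\bm{\zeta}_t\|^2=\frac1K+\E\Big[\max_k\big(\langle\w_t,\mathbf{v}\rangle-u_{k,t}\big)^2\Big].
\]
Given $\w_t$, one of $\pm\sqrt K$ is at distance at least $\sqrt K$ from $\langle\w_t,\mathbf{v}\rangle$. Some device draws that sample with probability $1-(1-\frac{1}{2K})^K\ge1-e^{-1/2}>\frac13$. Also, $|u_{k,t}|\le\sqrt K$. With $a_t=\E\|\w_t\|^2$, it follows that
\[
K/3\le\E\|\bm{\zeta}_t\|^2\le1+2a_t+2K.
\]
If $a_t\le1$, then $a_{t+1}\le(1-\lambda_t)^2+\lambda_t^2(2K+3)\le1$. By induction, $\E\|\g_{k,t}^1\|^2=a_t+1\le2$ for all $t$, so Assumption 3 holds with $G^2=2$. Since $S_T\sim T^3/3$, the right-hand side of \eqref{target} is $(144+o(1))/T$.

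On the other hand, $\w_t$ is a linear combination of $\bm{\zeta}_0,\dots,\bm{\zeta}_{t-1}$ with deterministic coefficients. Their sum is $1-\prod_{j<t}(1-\lambda_j)$, which tends to $1$. Therefore $\hat{\w}_T=\sum_{j<T}b_{j,T}\bm{\zeta}_j$ with deterministic $b_{j,T}$ and $\sum_jb_{j,T}\to1$. Orthogonality and the Cauchy--Schwarz inequality give
\[
\E[F(\hat{\w}_T)-F^*]=\frac12\sum_{j<T}b_{j,T}^2\,\E\|\bm{\zeta}_j\|^2\ge\frac{K/6-o(1)}{T}.
\]
As $K/6>144$, the bound \eqref{target} fails for all large $T$. \hfill$\blacksquare$

\end{document}
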